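# Sampling for Remote Estimation of a Gaussian Process with Unknown Dynamics through Channel with Unknown Delay Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal-aware sampling for remote estimation when neither the source dynamics nor the channel delay distribution is known. The source is a stable linear Gaussian system of any dimension, started at rest, with full-rank noise and unknown, possibly infinite, memory. Only a stability bound is known. Delays are i.i.d. with finite variance, each packet carries a forecast, and each sample has a price. We propose an online algorithm and bound its regret after $K$ samples against the best sampler that knows the model and sends conditional-mean forecasts. At almost every price for which sampling is worthwhile, the regret is $\mathcal O(\ln^6K)$ for exponentially decaying memory, which includes all stable vector Ornstein-Uhlenbeck processes. It is $\mathcal O(K^{1/(2s+2)}\ln^5K)$ when the memory has a finite moment of order $s\ge1$. The same bounds hold on average over prices. For scalar sources, we prove minimax lower bounds $\Omega(\ln^2K)$, when the exponential decay rate is small, and $\Omega(K^{1/(2s+2)})$. The price-averaged regret is therefore optimal up to logarithmic factors, and the $\mathcal O(\ln K)$ regret available for known sources is unattainable on these classes.

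**Index Terms:** Gaussian process, online learning, optimal stopping, minimax regret

## I. Introduction

A remote controller can act only on the information that has reached it. When updates cross a channel with random delay, the sensor must decide when a new sample is worth sending. If it can watch the signal, it should base this decision on the estimation error and not only on the age of the last update.

When the source and the channel are both known, the policy that minimizes the mean square error (MSE) is a threshold rule for the Wiener process [1] and for the scalar Ornstein-Uhlenbeck (OU) process [2]. When the delay distribution is unknown, the threshold can be learned by stochastic approximation. Tang, Sun and Tassiulas [3] obtained regret $\Theta(\ln K)$ for the Wiener process. Chen, Tang, Wang, Yang and Tassiulas [4], whose aim was to reach more general signal models, obtained $\mathcal O(\ln K)$ for the scalar OU process. Both regret bounds are for sampling without a frequency constraint.

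These results need the exact law of the source. They also need an explicit solution of the stopping problem, which reduces learning to the search for one number. For a vector source, or a source with memory, the stopping region has no known closed form in general, and its shape depends on the delay distribution. If the dynamics are unknown as well, the sensor cannot even compute the innovations that drive the error.

Parts of this problem have been studied separately. Prediction with unknown dynamics is treated in [5]–[7], and estimation of stochastic delay equations in [8], without sampling decisions or a channel. Fast rates for renewal optimization [9] and for data-driven stopping [10] assume strong concavity or a margin condition, which we cannot check for a general source. We are not aware of an earlier regret bound for signal-aware sampling in which both the dynamics and the delay are unknown. Our contributions are as follows.

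- We give an algorithm that learns the forecast and the sampling rule together, for stable linear Gaussian sources with a known stability bound. It adapts to the effective memory $N_K$ of the source. Its regret is $\mathcal O(N_K\ln^5K)$ at almost every price for which sampling is worthwhile, and sublinear at every such price (Theorem 1).
- We show that the innovations can be recovered accurately enough for this purpose with no smoothness assumption on the memory kernel (Lemma 4). The resulting errors in the sampling times and in the forecasts are controlled by one second difference of a concave function (Lemma 3).
- We prove lower bounds for scalar sources and constant delay, which also cover receivers that exploit silence (Theorem 2). They match the price-averaged upper bound up to logarithmic factors.

Section II formulates the problem. Section III reduces it to optimal stopping and presents the algorithm. Section IV states the regret bounds, and Section V concludes. The proofs are in the appendices.

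## II. Problem Formulation

### A. System Model

The sensor continuously observes a process $X_t\in\mathbb R^m$ with $X_t=0$ for $t\le0$ and

$$dX_t=-(A*X)_t\,dt+dB_t,\qquad (A*X)_t=\int_{[0,t]}A(du)X_{t-u}.\tag{1}$$

Here $B$ is a Brownian motion with positive definite covariance $\Sigma$, and $A$ is an unknown $m\times m$ matrix of signed measures. A point mass $A=\Theta\delta_0$ gives the vector OU process. The sensor obtains $\Sigma$ exactly from the quadratic variation of $X$.

Let $g_A$ be the impulse response, defined by $g_A'=-A*g_A$, $g_A(0)=I$ and $g_A=0$ on $(-\infty,0)$. For a continuous path $w$ that vanishes on $(-\infty,0]$, define by integration by parts

$$O^A_t(w)=\int_0^tg_A(t-r)\,dw_r .$$

This is the unique solution $x$ of $x_t+\int_0^t(A*x)_r\,dr=w_t$. In particular $X=O^A(B)$. For the true source we write $g=g_A$ and $O=O^A$, and we put $\mathrm{mse}_\infty=\int_0^\infty\operatorname{tr}(g\Sigma g^\top)\,du$.

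Fix $M\ge2$. For a weight $\varpi$, consider the sources with

$$\int\varpi(u)\,|A|(du)\le M,\qquad\int\varpi(u)\,|g_A(u)|\,du\le M.$$

We call this class $\mathcal A$ when $\varpi=1+u$. Its subclasses $\mathcal A^{\rm pol}_s$ and $\mathcal A^{\rm exp}_\gamma$ correspond to $\varpi=(1+u)^s$ with $s\ge1$ and to $\varpi=(1+u)e^{\gamma u}$ with $\gamma>0$. Every stable vector OU process lies in $\mathcal A_\gamma^{\rm exp}$ for suitable $\gamma$ and $M$.

Sample $k$ is taken at time $S_k$, with $S_1=0$. It is delivered and acknowledged at $R_k=S_k+D_k$. The next sample is taken when the channel is idle, so the frame length $L_k=S_{k+1}-S_k$ is at least $D_k$.

**Assumption 1.** The source lies in $\mathcal A$, and $M$ is known. The delays are i.i.d. and independent of $B$. Their unknown law $\mathbb P_D$ satisfies $\mathbb E[D]>0$ and $\mathbb E[D^2]<\infty$.

### B. Estimation at the Receiver

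As in [1]–[4], packets have unlimited precision. For a source with memory, the value $X_{S_k}$ does not summarize the past. We therefore let packet $k$ specify a locally square-integrable forecast curve $x_k$. The receiver outputs $\hat X_t=x_k(t-S_k)$ on $[R_k,R_{k+1})$.

The conditional-mean forecast is $x_k^\star(u)=\int_0^{S_k}g(S_k+u-r)\,dB_r$. For an OU process it equals $e^{-\Theta u}X_{S_k}$, the estimator of [2], [4]. With $B^k=B_{S_k+\cdot}-B_{S_k}$ and $b_k=x_k^\star-x_k$, the error is

$$X_{S_k+u}-x_k(u)=O_u(B^k)+b_k(u).\tag{2}$$

Let $\mathcal H_k$ be the sensor's history at time $S_k$. The curve $b_k$ is $\mathcal H_k$-measurable. The path $B^k$ is a Brownian motion independent of $\mathcal H_k$ and the delays.

### C. Optimization Problem

A policy chooses sampling times and forecasts causally, with $\mathbb E[L_k+\int_0^{D_k}|b_k|^2]<\infty$. Each sample has a price $c\ge0$. This is the Lagrangian form of the frequency constraint in [4].

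**Problem 1 (Cost Minimization).** Among policies that send conditional-mean forecasts, find

$$\rho=\inf\ \limsup_{K\to\infty}\frac{\mathbb E\int_{R_1}^{R_{K+1}}|X_t-\hat X_t|^2dt+cK}{\mathbb E[S_{K+1}]}.$$

Note that $\mathbb E[S_{K+1}]=\mathbb E[R_{K+1}-R_1]$. The regret of an arbitrary policy is

$$\mathcal R_K=\mathbb E\int_{R_1}^{R_{K+1}}|X_t-\hat X_t|^2dt+cK-\rho\,\mathbb E[S_{K+1}].$$

We call the price *admissible* if $\rho<\mathrm{mse}_\infty$, that is, if sampling is better than never sampling. We call $\mathrm{mse}_\infty-\rho$ the *gap*. Unless stated otherwise, constants $C$ depend only on $m,M,\Sigma,\mathbb P_D$ and a lower bound $\kappa>0$ on the gap. They may change from line to line.

## III. Problem Resolution

### A. Optimal Stopping Problem Reformulation

For a curve $b$ and a random time $\tau$ with finite mean, let

$$q^b_t=\int|O_{t+y}(B)+b(t+y)|^2\,\mathbb P_D(dy),\qquad J_\beta(\tau;b)=\mathbb E\int_0^\tau(q_t^b-\beta)\,dt.$$

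We omit $b$ when it is zero. In frame $k$, these quantities are evaluated on $B^k$. Define

$$F(\beta)=\inf_{\tau\ge D}J_\beta(\tau),$$

where $D\sim\mathbb P_D$ is independent of $B$, and $\tau$ ranges over stopping times of $B$ that may depend on $D$. The function $F$ is concave and decreasing. The next lemma uses the frame division of [3], [4].

**Lemma 1.** Every policy satisfies

$$\mathcal R_K=\sum_{k=1}^Kr_k,\qquad r_k=c+\mathbb E\int_0^{L_k}(q_t^{b_k}-\rho)\,dt.$$

Moreover, $\rho=\inf_{\tau\ge D}(c+J_0(\tau))/\mathbb E[\tau]$. At an admissible price, $F(\rho)+c=0$.

The proof is provided in Appendix B.

**Remark 1.** For a stable OU process, Dynkin's formula gives

$$J_\beta(\tau)=(\mathrm{mse}_\infty-\beta)\mathbb E[\tau]-\mathbb E[O_\tau^\top\Pi O_\tau],\qquad\Pi=\mathbb E\int_D^\infty e^{-\Theta^\top u}e^{-\Theta u}du\succ0.\tag{3}$$

Stopping on leaving a large ball shows that every price is admissible for these sources.

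### B. Optimal Sampling with Known $A$ and $\mathbb P_D$

We first show that long frames are never needed.

**Lemma 2.** Let $0\le\beta\le\mathrm{mse}_\infty-\kappa$. Fix a curve $b$, a number $d\ge0$ and a stopping time $\tau\ge d$ with finite mean.

(a) $J_\beta(\tau;b)\ge\frac\kappa2\mathbb E[\tau]-C$.

(b) For each $H\ge0$ there is a stopping time $\tau'\in[d,d+H]$ with $J_\beta(\tau';b)\le J_\beta(\tau;b)+Ce^{-H/C}$.

The proof is provided in Appendix C.

In frame $k$ we allow stopping only at the grid times $t_i=D+i/k$, $0\le i\le k^3$. Let $\Phi_k(\beta)\ge F(\beta)$ be the optimal value under this restriction. With $\mathcal G_i$ the information at time $t_i$, the cost-to-go is

$$U_i(\beta)=\operatorname*{ess\,inf}_{\text{grid }\tau\ge t_i}\mathbb E\Big[\int_{t_i}^\tau(q_t-\beta)\,dt\,\Big|\,\mathcal G_i\Big]\le0.\tag{4}$$

By backward induction, the first grid time $\tau_\beta$ with $U_i(\beta)=0$ is optimal. It is nondecreasing in $\beta$. Comparing stopping problems across levels $\beta$ is a classical device from index theory [11]. We use it to bound the loss of a rule that knows $U_i$ only approximately.

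**Lemma 3.** Let $\varepsilon,\eta>0$, and let $\tilde U_i$ be adapted with

$$U_i(\rho+\varepsilon)-\eta\le\tilde U_i\le U_i(\rho-\varepsilon)+\eta\quad\text{for all }i.\tag{5}$$

Let $\tau$ be the first grid time with $\tilde U_i\ge-\eta$. Put $\Delta_k=2\Phi_k(\rho)-\Phi_k(\rho+3\varepsilon)-\Phi_k(\rho-3\varepsilon)$. Then $\tau\le\tau_{\rho+\varepsilon}$, and

$$\varepsilon\,\mathbb E[\tau_{\rho+\varepsilon}-\tau]\le\Delta_k+2\eta,\qquad J_\rho(\tau)\le\Phi_k(\rho)+\Delta_k+4\eta.$$

The proof is provided in Appendix D.

### C. Online Algorithm

Define the effective memory at resolution $\lambda$ by

$$N(A,\lambda)=\min\Big\{L\in\{1,2,\dots\}:\ |A|((L,\infty))+\int_L^\infty|g_A|\le L\lambda\Big\},$$

and let $N_k=N(A,k^{-1/2})$. Then $N_k=\mathcal O(\ln k)$ on $\mathcal A_\gamma^{\rm exp}$ and $N_k=\mathcal O(k^{1/(2s+2)})$ on $\mathcal A_s^{\rm pol}$. In particular, $N_k\le Ck^{1/4}$ on $\mathcal A$.

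A candidate model $A'$ has the observable residual $B^{A'}_t=X_t+\int_0^t(A'*X)_r\,dr$. For an integer $n\ge3$, put $\lambda_n=n^{-1/2}\ln n$. Call $A'\in\mathcal A$ *feasible* if

$$\Big|\frac1n\int_0^ndB^{A'}_t\,X_{t-v}^\top\Big|<\lambda_n\quad\text{for all }v\in n^{-1}\mathbb Z\cap[0,\sqrt n].\tag{6}$$

Let $\hat A_n$ be a feasible model with the smallest $N(\cdot,\lambda_n)$, or $I\delta_0$ if there is none. Selecting the simplest model with nearly uncorrelated residuals is the idea of the Dantzig selector [12].

The choice can be made measurably. Condition (6) is weak-* open in the restriction of $A'$ to $[0,n]$, so it suffices to search a countable dense subset of each level set of $N$.

**Algorithm 1 (Online Learning Sampling Algorithm).** The inputs are $M$ and $c$. In frame $k$:

1. Set $n=\min\{k,\lfloor S_k/2\rfloor\}$ and $\hat A=\hat A_n$. Let $\hat{\mathbb P}$ be the empirical law of $\min\{D_j,\sqrt k\}$, $j<k$.
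2. Write $\hat B=B^{\hat A}$ and send $x_k(u)=O^{\hat A}_{S_k+u}(\hat B_{\cdot\wedge S_k})$. This is the noise-free continuation of the observed path under $\hat A$.
3. Let $\hat\Phi$ be $\Phi_k$ computed for the model $(\hat A,\hat{\mathbb P})$. Solve $\hat\Phi(\hat\beta)+c=0$.
4. At time $S_k+t_i$, where $t_i=D_k+i/k$, compute the cost-to-go $\hat U_i$ in (4) for the model $(\hat A,\hat{\mathbb P})$ at level $\hat\beta$. As input, use the path $\hat B_{S_k+\cdot}-\hat B_{S_k}$ on $[0,t_i]$, continued by an independent Brownian motion of covariance $\Sigma$.
5. Take the next sample at the first $i$ with $\hat U_i\ge-1/k$.

If $n<3$ or $\hat{\mathbb P}=\delta_0$, use $\hat A=I\delta_0$ in step 2 and set $L_k=D_k$.

## IV. Theoretical Analysis

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies the following bounds for all $K\ge3$.

(a) For Lebesgue-almost every admissible price,
$$\mathcal R_K\le C'N_K\ln^5K,$$
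where $C'$ may also depend on $A$ and $c$. For a scalar OU source, this holds at every price $c\ge0$.

(b) If the gap at price $\bar c$ is at least $\kappa$, then $\int_0^{\bar c}\mathcal R_K\,dc\le CN_K\ln^5K$.

(c) At every admissible price, $\mathcal R_K\le C\sqrt{KN_K}\,\ln^2K=o(K)$.

The proof is provided in Appendix F.

**Remark 2.** Replacing $\Sigma$ by $a\Sigma$ is equivalent to replacing $c$ by $c/a$. Part (a) therefore also holds at any fixed $c>0$, for almost every noise power at which $c$ is admissible.

The next theorem shows that the dependence on memory is unavoidable.

**Theorem 2.** Let $m=1$, $\Sigma=1$ and $D\equiv1$. Fix $\bar c>0$ and $s\ge1$. There are positive constants $\kappa,\gamma_0,M_0,C$ for which the following holds whenever $M\ge M_0$, $0<\gamma\le\gamma_0$ and $K$ is large.

Each class below carries a prior, supported on sources whose gap at $\bar c$ is at least $\kappa$, such that every policy at every price $c\in[0,\bar c]$ satisfies

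$$\mathbb E_{\rm prior}[\mathcal R_K]\ge\frac{K^{1/(2s+2)}}C\ \text{ on }\mathcal A_s^{\rm pol},\qquad\mathbb E_{\rm prior}[\mathcal R_K]\ge\frac{\ln^2K}C\ \text{ on }\mathcal A_\gamma^{\rm exp}.$$

The proof is provided in Appendix G.

The policy in Theorem 2 may know $K$ and the delay. Receivers that exploit silence are included: with constant delay, their output until the next delivery is a curve that the sensor can compute at time $S_k$.

Combining Theorem 2 with Theorem 1(b) gives the minimax rates.

**Corollary 1.** In the setting of Theorem 2, let $\mathcal R_K^*=\inf\sup_A\int_0^{\bar c}\mathcal R_K\,dc$. The infimum is over policies, which may depend on $c$. The supremum is over sources in the class whose gap at $\bar c$ is at least $\kappa$. Then

$$K^{\frac1{2s+2}}\lesssim\mathcal R_K^*\lesssim K^{\frac1{2s+2}}\ln^5K\ \text{ on }\mathcal A_s^{\rm pol},\qquad\ln^2K\lesssim\mathcal R_K^*\lesssim\ln^6K\ \text{ on }\mathcal A_\gamma^{\rm exp}.$$

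## V. Conclusion

We have shown that a sensor can learn what to send and when to send it without knowing the dynamics of a stable linear Gaussian source or the delay law. At almost every admissible price, the regret is at most the effective memory of the source times a polylogarithmic factor. The price-averaged version of this bound is minimax optimal up to logarithms.

Several questions remain open. Beyond the scalar OU process, we do not know whether exceptional prices exist, and in particular whether $c=0$ can be one. We have not treated a hard frequency constraint or closed the logarithmic gaps. The guarantees are statistical, and we do not claim that Algorithm 1 is computationally efficient.

## Appendix A: Lemmas and Notations

An event indexed by $n$ (or $k$) is *likely* if, for every $p$, the constants in its description can be chosen so that it fails with probability at most $Cn^{-p}$. The proofs need only finitely many values of $p$. We write $\mathcal F_t$ for the filtration of $B$.

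For a path $w$ and $a\ge2$, define

$$\omega_t(w)=\sup_{r,r'\le t,\ |r-r'|\le1}|w_r-w_{r'}|,\qquad[w]_a=\sup_{t\ge0}\frac{\omega_t(w)}{\sqrt{\ln(a+t)}}.$$

Gaussian tails and a union bound over unit intervals show that $[B]_2$ has all moments and that $[B]_n\le C$ is likely.

For $A'\in\mathcal A$ we have $\|g_{A'}'\|_1\le M^2$ and $\|g_{A'}\|_\infty\le1+M^2$. Integrating by parts on each unit interval gives the first of the bounds

$$|O_t^{A'}(w)|\le(\|g_{A'}\|_1+2\|g'_{A'}\|_1)\,\omega_t(w)\le C\omega_t(w),\qquad\omega_t(h*w)\le\|h\|_1\,\omega_t(w).\tag{7}$$

The second bound is immediate for any integrable kernel $h$ on $[0,\infty)$.

The Hanson-Wright inequality [13] states that a Gaussian quadratic form with operator norm $a_1$ and Hilbert-Schmidt norm $a_2$ deviates from its mean by more than $x$ with probability at most $2\exp(-\min\{x/a_1,x^2/a_2^2\}/C)$. Convolution with a shift of $g$, observed on an interval of length $T$, has operator norm at most $C$ and Hilbert-Schmidt norm at most $C\sqrt T$. Hence

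$$\Pr(|Q-\mathbb EQ|>Tx)\le Ce^{-T\min\{x,x^2\}/C}\tag{8}$$

for $Q=\int_0^TX_{t-u}X_{t-v}^\top dt$ with $u,v\in\mathbb R$, and for $Q=\int_0^TdB_tX_{t-v}^\top$ with $v\ge0$.

For $A'\in\mathcal A$, put $h=(A'-A)*g$. The path $x=O(w)$ satisfies $x+\int_0^\cdot A'*x=w+h*w$. Therefore

$$O(w)=O^{A'}(w+h*w),\qquad B^{A'}=B+h*B,\qquad\int(1+r)|h(r)|\,dr\le2M^2.\tag{9}$$

**Lemma 4.** Let $h=(\hat A_n-A)*g$, $Z=h*B$ and $a_n=\lambda_n\sqrt{N(A,\lambda_n)}$.

(a) It is likely that $\int_{\mathbb R}|\int_r^{r+x}h|^2dr\le Ca_n^2$ for all $x\in[0,1]$.

(b) For any fixed model in $\mathcal A$ whose kernel $h$ obeys the bound in (a), it is likely that $[h*B]_n\le Ca_n$, uniformly in the model.

(c) It is likely that $[Z_{S+\cdot}-Z_S]_S\le Ca_n$ for all $S\ge2n$ simultaneously.

The proof is provided in Appendix E.

## Appendix B: Proof of Lemma 1

Let $E(u)$ be the squared norm of (2). The error accumulated on $[R_k,R_{k+1})$ is

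$$\int_{D_k}^{L_k+D_{k+1}}E=\int_0^{L_k}E(t+D_{k+1})\,dt+\int_0^{D_{k+1}}E-\int_0^{D_k}E.$$

The last two terms have the same finite mean, because $D_k$ and $D_{k+1}$ are identically distributed and independent of $E$. The delay $D_{k+1}$ is independent of $(E,L_k)$, so the first term has mean $\mathbb E\int_0^{L_k}q_t^{b_k}dt$. This proves the formula for $\mathcal R_K$.

When $b_k=0$, conditioning on $\mathcal H_k$ shows that no frame beats the stated ratio. Repeating one stopping rule attains the ratio of that rule. This proves the formula for $\rho$.

Consequently $F(\rho)+c\ge0$, while $F(\beta)+c<0$ for $\beta>\rho$. At an admissible price, Lemma 2(a) shows that $F$ is finite near $\rho$, and hence continuous there. Thus $F(\rho)+c=0$. ∎

## Appendix C: Proof of Lemma 2

Put $\beta'=\beta+\kappa/2$. We claim that for every $t\ge0$,

$$\mathbb E\Big[\sup_{T\ge t}\int_t^T(\beta'-q_r^b)\,dr\,\Big|\,\mathcal F_t\Big]\le C.\tag{10}$$

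Given $\mathcal F_t$, the future error is a fresh copy of $O$ plus a known curve. It therefore suffices to treat $t=0$ and an arbitrary curve. By Jensen's inequality, we may also fix the delay $y$ in the definition of $q^b$. The supremum is then at most

$$\sum_{n\ge0}\beta'(n+1)\,\mathbf 1\Big\{\int_0^n|O_{r+y}+b(r+y)|^2dr\le\beta'(n+1)\Big\}.$$

By Anderson's inequality [14], shifting a centered Gaussian law cannot increase the measure of a symmetric convex set. We may therefore take $b=0$. The integral then has mean at least $n\,\mathrm{mse}_\infty-C$. By (8), the $n$-th event has probability at most $Ce^{-n/C}$. This proves (10), and the case $t=0$ gives (a).

For (b), assume that $J_\beta(\tau;b)<\infty$. For $j=0,1,\dots$, let

$$G_j=\mathbb E\Big[\int_{(d+j)\wedge\tau}^\tau(q_t^b-\beta)\,dt\,\Big|\,\mathcal F_{d+j}\Big].$$

Let $\tau_1$ be the minimum of $\tau$ and the first time $d+j$ with $G_j>0$. Only continuations of positive conditional cost are removed. Hence $J_\beta(\tau_1;b)\le J_\beta(\tau;b)$, and on $\{\tau_1>d+j\}$,

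$$\mathbb E\Big[\int_{d+j}^{\tau_1}(q_t^b-\beta)\,dt\,\Big|\,\mathcal F_{d+j}\Big]\le G_j\le0.$$

Together with (10), this gives $\mathbb E[\tau_1-d-j\mid\mathcal F_{d+j}]\le C$ on that event. Repeated use of Markov's inequality yields $\Pr(\tau_1>d+H)\le Ce^{-H/C}$. By (10), replacing $\tau_1$ with $\tau'=\tau_1\wedge(d+H)$ costs at most $C\Pr(\tau_1>d+H)$. ∎

## Appendix D: Proof of Lemma 3

Write $\tau_-=\tau_{\rho-2\varepsilon}$ and $\tau_+=\tau_{\rho+\varepsilon}$, so that $\tau_-\le\tau_\rho\le\tau_+$. Using each of these rules at neighboring levels gives

$$\Phi_k(\rho+3\varepsilon)\le\Phi_k(\rho+\varepsilon)-2\varepsilon\mathbb E\tau_+\le\Phi_k(\rho)-\varepsilon\mathbb E\tau_\rho-2\varepsilon\mathbb E\tau_+,$$

$$\Phi_k(\rho-3\varepsilon)\le\Phi_k(\rho-2\varepsilon)+\varepsilon\mathbb E\tau_-\le\Phi_k(\rho)+2\varepsilon\mathbb E\tau_\rho+\varepsilon\mathbb E\tau_-.$$

Adding the two lines, we obtain

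$$\varepsilon\mathbb E[\tau_+-\tau_\rho]+\varepsilon\mathbb E[\tau_+-\tau_-]\le\Delta_k.\tag{11}$$

Let $\tau=t_\nu$. The left side of (5) gives $\tau\le\tau_+$. The right side gives $U_\nu(\rho-\varepsilon)\ge-2\eta$. On $\{\tau<\tau_-\}$, continuing until $\tau_-$ is optimal at level $\rho-2\varepsilon$, so

$$-2\eta\le U_\nu(\rho-\varepsilon)\le U_\nu(\rho-2\varepsilon)-\varepsilon\mathbb E[\tau_--\tau\mid\mathcal G_\nu].$$

Since $U_\nu\le0$, it follows that $\varepsilon\mathbb E(\tau_--\tau)^+\le2\eta$. Thus $\varepsilon\mathbb E[\tau_+-\tau]\le\varepsilon\mathbb E[\tau_+-\tau_-]+2\eta$, and (11) gives the first claim.

Continuing from $\tau$ to $\tau_+$ has conditional cost at least $-2\eta$ at level $\rho-\varepsilon$. Hence

$$J_\rho(\tau)\le J_\rho(\tau_+)+2\eta+\varepsilon\mathbb E[\tau_+-\tau]\le J_\rho(\tau_+)+4\eta+\varepsilon\mathbb E[\tau_+-\tau_-].$$

Also $J_\rho(\tau_+)=\Phi_k(\rho+\varepsilon)+\varepsilon\mathbb E\tau_+\le\Phi_k(\rho)+\varepsilon\mathbb E[\tau_+-\tau_\rho]$. Applying (11) gives the second claim. ∎

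## Appendix E: Proof of Lemma 4

Write $\lambda=\lambda_n$ and $N=N(A,\lambda)$.

**(a)** By (8), the true model is likely to be feasible. In that case $N(\hat A_n,\lambda)\le N$. Define

$$\Gamma_n(u,v)=\frac1n\int_0^nX_{t-u}X_{t-v}^\top dt,\qquad\Gamma(u,v)=\int_0^\infty g(r-u)\Sigma g(r-v)^\top dr.$$

The mean of $\Gamma_n$ is the second integral with an extra factor $(1-r/n)^+$. Hence $|\mathbb E\Gamma_n-\Gamma|\le C(1+v)/n$.

Apply (8) at every $v$ in (6) and every $u\in n^{-9}\mathbb Z\cap[0,n]$. It is likely that, on $[0,n]$, the path $X$ is bounded by $n$ and is $\frac13$-Hölder with constant $n$. Moreover, $\Gamma$ is Lipschitz in $u$, and $\Gamma_n=0$ for $u>n$. It is therefore likely that $|\Gamma_n-\Gamma|\le C\lambda$ for all $u\ge0$ and all $v$ in (6).

The statistics in (6) for $\hat A_n$ and $A$ differ by $\int(\hat A_n-A)(du)\Gamma_n(u,v)$. Thus

$$\psi(v):=\int(\hat A_n-A)(du)\,\Gamma(u,v)=\int_0^\infty h(v+r)\Sigma g(r)^\top dr$$

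satisfies $|\psi(v)|\le C\lambda$ at these $v$. The function $\psi$ is Lipschitz, since $h$ is bounded and $g$ has bounded variation. By (9), $|\psi(v)|\le C/(1+v)$, which covers $v>\sqrt n$. Therefore $\sup_{v\ge0}|\psi(v)|\le C\lambda$.

We now recover $h$ from $\psi$. Transpose the identity $I=g(r)+\int_0^rA*g$, multiply it on the left by $h(v+r)\Sigma$, and integrate over $r\ge0$. This gives

$$\int_v^\infty h(r)\,dr\,\Sigma=\psi(v)+\int_v^\infty\!\!\int\psi(x+u)\,A(du)^\top dx.$$

Subtracting this identity at two points shows that $|\int_r^{r+x}h|\le C\lambda$ for all $r$ and all $x\in[0,1]$.

Both models have effective memory at most $N$, so

$$\int_{2N}^\infty|h|\le|\hat A_n-A|((N,\infty))\,\|g\|_1+2M\int_N^\infty|g|\le4MN\lambda.$$

Splitting the integral in (a) at $2N$ bounds it by $C(2N+1)\lambda^2+C\lambda\cdot4MN\lambda\le Ca_n^2$.

**(b)** For fixed $h$, an increment of $h*B$ over an interval of length at most one is centered Gaussian with variance at most $Ca_n^2$. Take a union bound over all such intervals with endpoints in $n^{-1}\mathbb Z$, using the threshold $Ca_n\sqrt{\ln(n+t)}$ at time $t$. Between grid points, use

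$$|(h*B)'_t|=|((A'-A)*O(B))_t|\le C\omega_t(B)$$

and $1/n\le a_n$, where $A'$ is the fixed model.

**(c)** Here $h$ depends on the data. Split $Z=h*B_{\cdot\wedge n}+h*(B-B_{\cdot\wedge n})$.

For an interval of length at most one that lies in $[2n,t]$, the increment of the first term involves only lags of at least $n$. By (9), it is at most $C\omega_t(B)/n$.

Conditionally on $\mathcal F_n$, the kernel $h$ is fixed and the second term is driven by an independent Brownian motion. Part (b) applies to it. Finally, $\ln(n+S+t)\le2\ln(S+t)$ for $S\ge2n$. ∎

## Appendix F: Proof of Theorem 1

Put

$$\varepsilon_k=\sqrt{N_k/k}\,\ln^2k,\qquad\Delta(x)=2F(\rho)-F(\rho+x)-F(\rho-x).$$

We prove that for all $k\ge k_0$, where $k_0$ is a constant,

$$r_k\le C\Delta(C\varepsilon_k)+C\varepsilon_k^2.\tag{12}$$

**Step 1: Crude bounds.** In frame $k$, let $h=(\hat A-A)*g$, $Z=h*B$ and $Z^k=Z_{S_k+\cdot}-Z_{S_k}$. For $z\in[0,\infty]$, define

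$$\hat O^z=O^{\hat A}(B^k+Z^k_{\cdot\wedge z}),\qquad\hat q^z_t=\int|\hat O^z_{t+y}|^2\,\hat{\mathbb P}(dy).$$

Since $X=O^{\hat A}(\hat B)$, the forecast error (2) equals $\hat O^\infty$. By (9),

$$\hat O^z-O(B^k)=O^{\hat A}(Z^k_{\cdot\wedge z}-h*B^k),\qquad b_k=\hat O^\infty-O(B^k).\tag{13}$$

Let $T=D_k+2k^2$. By (7), for $t\le T$ each of $q_t$, $q_t^{b_k}$ and $\hat q_t^z$ is at most

$$Y=C[B]_2^2\ln(S_k+D_k+k+2).$$

Since $L_j\le D_j+j^2$, we have $\mathbb E[S_k]\le Ck^3$, and hence $\|Y\|_{L^4}\le C\ln(k+1)$. Hölder's inequality gives, for every event $E$,

$$\mathbb E[T(1+Y)\mathbf 1_E]\le Ck^3\Pr(E)^{1/4}.\tag{14}$$

The complement of a likely event therefore contributes a negligible amount. Also $c=-F(\rho)\le C$, so $r_k\le C$ for $k<k_0$.

Apply Lemma 2(b) with $H=k^2$ and round up to the grid. Using (7) for the rounding error, we get

$$0\le\Phi_k(\rho)-F(\rho)\le C(\ln k)/k.\tag{15}$$

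**Step 2: The running cost.** By Hoeffding's inequality, $\sum_{j<k}\min\{D_j,1\}\ge k/C$ is likely. In that case $k/C\le n\le k$, and $\hat{\mathbb P}$ has mean at least $1/C$. For such $n$ we have $a_n\le C\varepsilon_k/\ln k$. By Markov's inequality, $S_k+T\le k^C$ is also likely.

Apply Lemma 4(a) and (c) to all these values of $n$. Then apply Lemma 4(b) to $B^k$, conditionally on $\mathcal H_k$. It is likely that

$$[B^k]_k\le C,\qquad[Z^k]_k+[h*B^k]_k\le C\varepsilon_k/\ln k.$$

By (7) and (13), for all $u$ and $z$ we then have

$$|O_u(B^k)|\le C\sqrt{\ln(k+u)},\qquad|\hat O_u^z-O_u(B^k)|\le C\frac{\varepsilon_k}{\ln k}\sqrt{\ln(k+u)}.\tag{16}$$

For $t\le T$, it follows that $\hat q_t^z$ is within $C\varepsilon_k$ of $\int|O_{t+y}(B^k)|^2\,\hat{\mathbb P}(dy)$.

The earlier delays are independent of $(B^k,D_k)$. Fix $x\in[0,1]$, put $t=xT$, and condition on $(B^k,D_k)$. By Hoeffding's inequality, the last integral is likely to be within $Ck^{-1/2}\ln^{3/2}k$ of its conditional mean. Truncating the delays changes that mean by at most

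$$C\ln k\cdot\mathbb E[(1+D)\mathbf 1_{D>\sqrt k}]\le Ck^{-1/2}\ln k.$$

Hence, for each $x$, it is likely that $\sup_z|\hat q_t^z-q_t|\le C\varepsilon_k$. Integrate over $x$ and use (14). For any $p$, there is a constant $C_1$ such that

$$\xi:=\int_0^T\sup_z\big(|\hat q_t^z-q_t|-C_1\varepsilon_k\big)^+dt\quad\text{satisfies}\quad\mathbb E[\xi]\le Ck^{-p}.$$

Let $\mathcal G_i$ be generated by $\mathcal H_k$, $D_k$ and the path $B^k$ up to time $t_i$. By Doob's maximal inequality, it is likely that

$$\mathbb E[\xi\mid\mathcal H_k]\le1/k,\qquad\max_i\mathbb E[\xi\mid\mathcal G_i]\le1/k.\tag{17}$$

**Step 3: The level.** Let $V(d)$ be the true optimal grid value at level $\rho$, given $D=d$. Lemma 2(a) and the choice $\tau=d$ give $|V(d)|\le C(1+d)$. Also $\int V\,d\mathbb P_D=\Phi_k(\rho)$.

The variables $V(D_j\wedge\sqrt k)$ have variance at most $C$, are bounded by $C\sqrt k$, and have bias at most $C/\sqrt k$. By Bernstein's inequality and (15), it is likely that

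$$\Big|c+\int V\,d\hat{\mathbb P}\Big|\le Ck^{-1/2}\ln k.$$

In the definition of $\hat\Phi$ we may use $B^k$ as the Brownian motion, so that the running cost is $\hat q^0$. All stopping times involved are at most $\sqrt k+k^2\le T$. Then (17) gives

$$\hat\Phi(\rho+C_1\varepsilon_k)-\frac1k\le\int V\,d\hat{\mathbb P}\le\hat\Phi(\rho-C_1\varepsilon_k)+\frac1k.$$

The slope of $\hat\Phi$ is at most minus the mean of $\hat{\mathbb P}$, hence at most $-1/C$. It is therefore likely that $|\hat\beta-\rho|\le C_2\varepsilon_k$. Set $\varepsilon=(C_1+C_2)\varepsilon_k$ and $\eta=1/k$. Choose $k_0$ so that $3\varepsilon\le\kappa/2$ for $k\ge k_0$.

**Step 4: The sampling time.** The increments of $B^k$ after $t_i$ are independent of $\mathcal G_i$. They can serve as the independent continuation in step 4 of the algorithm. Thus

$$\hat U_i=\operatorname*{ess\,inf}_{\text{grid }\tau\ge t_i}\mathbb E\Big[\int_{t_i}^\tau(\hat q_t^{t_i}-\hat\beta)\,dt\,\Big|\,\mathcal G_i\Big].$$

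By (17) and Step 3, it is likely that $\hat U_i$ satisfies (5) for every $i$.

Let $\tilde U_i$ be the projection of $\hat U_i$ onto the interval in (5), and let $\tau$ be the stopping time of Lemma 3. Then $L_k=\tau$ is likely. Since $\Phi_k\ge F$, inequality (15) gives $\Delta_k\le\Delta(3\varepsilon)+C(\ln k)/k$. With $\tau_+=\tau_{\rho+\varepsilon}$, Lemma 3 yields

$$J_\rho(\tau)+c\le\Delta(3\varepsilon)+C\varepsilon_k^2,\qquad\varepsilon\mathbb E[\tau_+-\tau]\le\Delta(3\varepsilon)+C\varepsilon_k^2.\tag{18}$$

**Step 5: The forecast error.** Expand

$$q_t^{b_k}=q_t+2\chi_t+\int|b_k(t+y)|^2\,\mathbb P_D(dy),\qquad\chi_t=\int\langle b_k(t+y),O_{t+y}(B^k)\rangle\,\mathbb P_D(dy).$$

By (16) with $z=\infty$, it is likely that, for all $t\le T$, the last term of the expansion is at most $C\varepsilon^2$ and $|\chi_t|\le C\varepsilon$. Both are always bounded by $CY$. Using (14), we obtain

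$$r_k\le J_\rho(\tau)+c+2\,\mathbb E\int_0^{\tau_+}\chi_t\,dt+C\varepsilon\mathbb E[\tau_+-\tau]+C\varepsilon^2\mathbb E[\tau]+\frac Ck.$$

Given $\mathcal H_k$ and $D_k$, the time $\tau_+$ is an even function of $B^k$, while $\chi_t$ is odd. The term containing $\chi$ therefore vanishes. Lemma 2(a) and (18) give $\mathbb E[\tau]\le C+C\Delta(3\varepsilon)$. Now (18) proves (12).

**Step 6: Summation.** We have

$$\sum_{k\le K}\varepsilon_k^2\le N_K\ln^5K,\qquad\sum_{k\le K}\varepsilon_k\le2\sqrt{KN_K}\ln^2K.$$

By Lemma 2(a) and the choice $\tau=D$, we have $|F|\le C$ on $[-\kappa,\mathrm{mse}_\infty-\kappa/4]$. By concavity, $F$ is $C$-Lipschitz on $\mathcal I=[-\kappa/2,\mathrm{mse}_\infty-\kappa/2]$. Thus $\Delta(x)\le Cx$ for $x\le\kappa/2$, which proves (c).

The measure $\mu=-F''$ has mass at most $C$ on $\mathcal I$, and

$$\Delta(x)=\int(x-|y-\rho|)^+\mu(dy).$$

Since $c=-F(\rho)$ and $F$ is Lipschitz, Fubini's theorem gives $\int_0^{\bar c}\Delta(x)\,dc\le Cx^2$. This proves (b).

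By Lebesgue's differentiation theorem, $\mu([\rho-x,\rho+x])=\mathcal O(x)$ for almost every $\rho<\mathrm{mse}_\infty$. At these points $\Delta(x)=\mathcal O(x^2)$. The locally Lipschitz map $-F$ sends the exceptional set to a null set of prices. This proves the first part of (a).

For a scalar OU process with $\Sigma=\sigma^2$, identity (3) turns $F$ into the stopping problem of [4] with parameter $\alpha=(\mathrm{mse}_\infty-\beta)/\Pi$. At $\beta=\rho$ we have $0<\alpha<\sigma^2$, because $\alpha\ge\sigma^2$ would give $F(\rho)>0$. On this range, the optimal rule is a threshold rule whose mean frame length is locally Lipschitz in $\alpha$ [4, Lemmas 3 and 5, Corollary 1]. That mean equals $-F'$, so $\Delta(x)=\mathcal O(x^2)$ at every price. ∎

## Appendix G: Proof of Theorem 2

In this appendix, constants depend only on $\bar c$ and $s$.

**Step 1: Biased forecasts do not help for the OU process.** Let $F_0$ denote $F$ for $A=\delta_0$. For this source, every bounded stopping time $\tau\ge1$ and every curve $b$ satisfy

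$$J_\beta(\tau;b)\ge F_0(\beta)+\int_1^2b(u)^2du.\tag{19}$$

We prove this by the rearrangement method of [15]; see also [16]. By the Markov property,

$$J_\beta(\tau;b)=\mathbb E\int_0^\tau\big[e^{-2}(O_t+a(t))^2-\tilde\beta\big]dt,$$

where $a(t)=e\,b(t+1)$ and $\tilde\beta=\beta-(1-e^{-2})/2$. On $[0,1]$, the shift $a$ adds exactly $\int_1^2b^2$. It remains to show that $a=0$ maximizes the optimal reward, that is, minus the optimal cost, on any interval $[1,H]$.

The reward is continuous in $a\in L^2[1,H]$, uniformly in $\tau$. For continuous $a$, it is a limit of Riemann sums, again uniformly in $\tau$. It therefore suffices to consider a finite grid of mesh $\ell$. The optimal rewards on this grid vanish at the last step and obey

$$W_i(x)=\Big(\ell\big(\tilde\beta-e^{-2}(x+a_i)^2\big)+\mathbb E\,W_{i+1}(e^{-\ell}x+G)\Big)^+,$$

where $G$ is centered Gaussian. Let $W_i^0$ correspond to $a=0$. It is even and nonincreasing in $|x|$.

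Write $f\prec f^0$ if $\int_Ef\le\int_{E^*}f^0$ for every bounded measurable set $E$, where $E^*$ is the centered interval of the same length. When $f^0$ is even and nonincreasing in $|x|$, this relation has the following properties.

- It is preserved by sums and dilations.
- It is preserved by positive parts, as one sees by testing on $E\cap\{f>0\}$.
- For nonnegative functions, it is preserved by Gaussian convolution. This follows from the Riesz inequality, which says that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease under symmetric decreasing rearrangement of three nonnegative factors.

The relation holds between the shifted and the centered parabola. By induction, $W_i\prec W_i^0$ for all $i$. Integrating against the centered Gaussian density of $O_1$ proves (19).

**Step 2: The prior.** Let $\zeta_1,\dots,\zeta_L$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put

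$$A_\zeta=\delta_0+\alpha\sum_{j=1}^L\zeta_j\delta_{u_j},\qquad u_j=L+2j.$$

For $\mathcal A_s^{\rm pol}$, take $\alpha=K^{-1/2}$ and $L=\lfloor a_0K^{1/(2s+2)}\rfloor$ with $a_0$ small. For $\mathcal A_\gamma^{\rm exp}$, take $\alpha=K^{-1/4}$ and $L=\lceil C_3\ln K\rceil$ with $C_3\ge3$ large, and set $\gamma_0=1/(24C_3)$.

Write $A_1=A_\zeta-\delta_0$ and $g_0(u)=e^{-u}$. For large $K$, the weighted norms satisfy $\|A_1\|_\varpi\|g_0\|_\varpi\le1/2$ in both cases. The weights are submultiplicative, so the series

$$g_\zeta=\sum_{j\ge0}(-g_0*A_1)^{*j}*g_0$$

has weighted norm at most $2\|g_0\|_\varpi$. Hence $A_\zeta$ lies in the required class when $M\ge M_0$. All these sources also lie in $\mathcal A$ with $M=4$, so the constants below do not depend on $\gamma$ or $C_3$. Moreover, $g_\zeta=g_0$ on $[0,L]$.

By Remark 1, there is $\beta_1<1/2$ with $F_0(\beta_1)<-\bar c$. The source $A_\zeta$ has $\mathrm{mse}_\infty\ge(1-e^{-2L})/2$. Stopping times bounded by $L-1$ have the same cost under $A_\zeta$ and under $\delta_0$. Lemma 2(b) therefore gives $|F_\zeta-F_0|\le Ce^{-L/C}$ on $[0,\beta_1]$. For large $K$ and $c\le\bar c$, it follows that $\rho_\zeta<\beta_1$, so the gap is bounded below by a constant $\kappa$.

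Now condition on $\mathcal H_k$ and $\zeta$. Truncate the frame by Lemma 2(b), and apply (19) at level $\rho_\zeta$. For $C_3$ and $K$ large, the errors $Ce^{-L/C}$ total at most $1/K$. Together with Lemma 2(a), this gives

$$r_k\ge\mathbb E\int_1^2b_k(u)^2du-\frac1K,\qquad r_k\ge\frac\kappa2\mathbb E[L_k]-C.\tag{20}$$

From here on, all expectations include the prior. We may assume $\mathcal R_K\le\sqrt K$, since otherwise the theorem holds. Then (20) implies $\mathbb E[S_k]\le Ck$ for $\sqrt K\le k\le K$. Fix such a $k$, and choose $T=Ck\ge k$ with $\Pr(S_k\le T)\ge3/4$. Note that $S_k\ge k-1\ge3L$.

**Step 3: The sensor cannot wait for an easy forecast.** Fix $u\in[1,2]$. Since every $u_j$ exceeds $2$, equation (1) gives

$$b_k(u)=e^{-u}X_{S_k}-x_k(u)-\alpha\,\zeta\cdot\varphi(S_k),\qquad\varphi_j(S)=\int_0^ue^{-(u-r)}X_{S-u_j+r}\,dr.\tag{21}$$

For deterministic $S\ge3L$, the $L$ windows of integration do not overlap. Given $\zeta$ and the past at the start of its window, each $\varphi_j(S)$ is Gaussian with variance at least $\int_0^1x^2e^{-2x}dx$. The vector $\varphi(S)$ thus has density at most $C^L$.

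The $\ell^1$ ball of radius $a_1L$ has volume at most $(2ea_1)^L$. For a small constant $a_1$, we obtain

$$\Pr(\|\varphi(S)\|_1\le a_1L)\le e^{-L}\le K^{-3}.$$

Take a union bound over a grid of mesh $1/K$ in $[3L,T]$, which has at most $CK^2$ points. Each $\varphi_j$ is Lipschitz with constant $3\sup_{[0,T]}|X|$. By (7), this constant is at most $\sqrt K$ with probability tending to one. For large $K$, therefore,

$$\mathbb E\big[\|\varphi(S_k)\|_1\mathbf 1_{S_k\le T}\big]\ge L/C.\tag{22}$$

**Step 4: The information bound.** We use the van Trees argument [17] with a direction that depends on the data. By Girsanov's theorem, the log-likelihood of $X$ on $[0,T]$ is quadratic in $\zeta$. Its Hessian is $-\alpha^2Q$, where

$$Q_{ij}=\int_0^TX_{t-u_i}X_{t-u_j}\,dt.$$

Since $\sup_r\sum_j|g_\zeta(r-u_j)|\le C$, the absolute row sums of $\mathbb E[Q\mid\zeta]$ are at most $CT$. By (8), each entry has conditional variance at most $CT$. As $L\le K^{1/4}\le\sqrt T$, we obtain $\mathbb E\|Q\|\le CT+CL\sqrt T\le CT$.

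Let $f$ be the joint density of $\zeta$ and the observed path. Put

$$\vartheta=\operatorname{sign}(\varphi(S_k))\,\mathbf 1_{S_k\le T},\qquad\Lambda=\vartheta\cdot\nabla_\zeta\ln f.$$

Fix the path and any private randomness of the policy. Then $\vartheta$ does not depend on $\zeta$. On $\{S_k\le T\}$, the right side of (21) depends on $\zeta$ only through the explicit factor $\zeta$. The prior density and its gradient vanish on the boundary of the cube. Integration by parts in $\zeta$ and (22) give

$$\mathbb E[b_k(u)\Lambda]=\alpha\,\mathbb E[\vartheta\cdot\varphi(S_k)]\ge\alpha L/C,$$

$$\mathbb E[\Lambda^2]=-\mathbb E[\vartheta^\top(\nabla_\zeta^2\ln f)\vartheta]\le L(\alpha^2\mathbb E\|Q\|+\pi^2).$$

By the Cauchy-Schwarz inequality,

$$\mathbb E[b_k(u)^2]\ge\frac{\alpha^2L}{C(1+\alpha^2k)}.$$

Substituting into (20) and summing over $k$ yields

$$\mathcal R_K\ge\frac LC\sum_{\sqrt K\le k\le K}\frac{\alpha^2}{1+\alpha^2k}-1.$$

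For $\alpha=K^{-1/2}$, the sum is bounded below by a positive constant. For $\alpha=K^{-1/4}$, it is at least $(\ln K)/C$. The two choices of $L$ give the two bounds of the theorem. ∎
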